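# A Quasi-Polynomial Approximation Scheme for Unrooted Stochastic Steiner Tree in Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-stage stochastic Steiner tree problem, some edges are bought while only the distribution of the terminals is known. The rest are bought after the terminals are revealed, when every edge has become $\sigma$ times as expensive. Gupta and Pál gave the first constant-factor approximation for the version without a root.

We show that on planar graphs, and on all graphs excluding a fixed minor, this problem has a $(1+\varepsilon)$-approximation for every fixed $\varepsilon>0$. The algorithm is randomized and needs only samples from the distribution. Its running time is polynomial in $\sigma$ and quasi-polynomial in the size of the graph. On the same graphs we obtain quasi-polynomial schemes for multicommodity rent-or-buy, and for stochastic Steiner forest with a listed set of scenarios, each having polylogarithmically many groups. The main step shows that a short description of the first-stage solution lets every scenario decide, almost optimally, how to cross a small separator.

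## 1 Introduction

A network often has to be started before its users are known. In the unrooted stochastic Steiner tree problem of Gupta and Pál [1], we are given a connected undirected graph $G=(V,E)$ with $n$ vertices, edge costs $c_e\ge0$, an inflation factor $\sigma\ge1$, and a random group of terminals $\Gamma\subseteq V$.

- In the first stage we buy a set of edges $F$, knowing only the distribution of $\Gamma$.
- In the second stage $\Gamma$ is revealed. We buy further edges $R(\Gamma)$, at $\sigma$ times their cost, so that $F\cup R(\Gamma)$ connects $\Gamma$.

The objective is to minimize

$$c(F)+\sigma\,\mathbf E[c(R(\Gamma))]. \tag{1.1}$$

Since there is no root, a good first stage may have many components. The problem contains both Steiner forest and multicommodity rent-or-buy.

In general graphs a constant loss is unavoidable, because Steiner tree is APX-hard. In planar graphs, however, Steiner tree and Steiner forest have approximation schemes [7, 8]. We ask whether such schemes survive uncertainty about the terminals.

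**Our results.** They do survive, at the price of quasi-polynomial time.

**Theorem 1.** *Fix a graph $K$ and $\varepsilon>0$. There is a randomized algorithm for unrooted stochastic Steiner tree on $K$-minor-free graphs that uses $O(\sigma^2|E|/\varepsilon^2)$ samples of $\Gamma$. With probability at least $4/5$, its first stage is such that the expected cost (1.1), using the algorithm's own second stage, is at most $1+\varepsilon$ times the optimum. Both stages run in time $\sigma^{O(1)}\exp((\log n)^{O(1)})$.*

**A note on the distributions.** When the scenarios are listed explicitly, the dependence on $\sigma$ disappears and we can treat a more general problem. Each scenario $s\in\{1,\dots,N\}$ has a weight $p_s>0$, which is its probability times its own inflation factor. It also has at most $\kappa$ disjoint groups of terminals. We must choose $F,R_1,\dots,R_N$ so that $F\cup R_s$ connects each group of scenario $s$, minimizing

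$$c(F)+\sum_s p_s\,c(R_s). \tag{1.2}$$

**Theorem 2.** *Fix $K$ and $\varepsilon>0$. On $K$-minor-free graphs, a randomized algorithm finds a solution whose expected cost (1.2) is at most $1+\varepsilon$ times the optimum, in time $N\exp((\kappa\log n)^{O(1)})$.*

Running times count arithmetic operations on costs and weights. Multicommodity rent-or-buy is the case in which every scenario is a single pair, weighted by its demand divided by the price of buying. We do not obtain polynomial time, and the bound is quasi-polynomial only when $\kappa$ is polylogarithmic.

**Related work.** Boosted sampling gives a constant factor for the rooted problem [2]. For the unrooted problem, the factor $12.6$ of [1] was improved to $6$ by Fleischer et al. [4], who also obtained $5$ for multicommodity rent-or-buy. Gupta and Kumar [5] gave constant factors for stochastic Steiner forest. Exact algorithms are known when the total number of terminals is a parameter, and on partial 2-trees when the number of scenarios is a parameter; see [12]. We know of no published approximation scheme for the unrooted problem with arbitrarily many scenarios, even on planar graphs or graphs of bounded treewidth.

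Small treewidth does not make such problems easy. Steiner forest is NP-hard at treewidth 3 [8], and its prize-collecting version is APX-hard on series-parallel graphs [9]. Some assumption on inflation is also needed: if it may depend on both the edge and the scenario, the problem contains group Steiner tree [13].

**The framework.** The embedding of Cohen-Addad et al. [10] reduces our problem to graphs of polylogarithmic treewidth. A dynamic program on such a graph would have to record how each of the $N$ scenarios crosses each separator. Our algorithm instead guesses a *sketch* of the first-stage solution, of polylogarithmic size. A fixed rule then tells every scenario which connections to make on each side of the separator, and the instance falls apart into independent instances.

The rule has to overcome two obstacles.

First, scenarios that pay almost nothing in the second stage may have enormous total weight, so they cannot be charged any additive error. We buy a few extra first-stage paths so that any two separator vertices are either connected or far apart. The rule then makes no error on these scenarios.

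Second, an expensive scenario may buy a huge number of short edges, whose cost depends on details of $F$ that the sketch omits. We show that this cost need not be estimated. Below a suitable length scale, the edges can be kept however the separator is crossed, and only polylogarithmically many long connections remain to be chosen.

Several ingredients come from earlier work. Buying extra first-stage edges to control the second stage is the idea behind [1, 3]. Joining nearby components at a separator, so that proximity determines where a terminal belongs, is used in the Steiner forest scheme of [8]. Shifting a sequence of scales is in the style of [15], and our sampling argument follows [6].

## 2 Notation and preliminaries

Let $\Gamma_s$ be the set of all terminals of scenario $s$. A set of edges or vertex pairs *connects* a partition if every class lies in one connected component. For a subgraph $H$ and an edge set $F$, let $d_{H/F}$ be the distance in $H$ when the edges of $F$ have cost zero.

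In Sections 2–4, $G$ is connected and has positive integer costs of total $W\ge2$. It comes with a *branch decomposition* of width $w$. This is a rooted binary tree whose leaves are the edges of $G$, in which each tree edge separates two edge sets sharing at most $w$ vertices. For a graph of treewidth $t$, a decomposition with $w=O(t)$ can be found in time $2^{O(t)}n^{O(1)}$ [14].

**Parameters.** For $0<\varepsilon\le1/2$, put

$$q=\lceil36/\varepsilon\rceil,\quad B=2^q,\quad J=\lceil\log_2W\rceil+2,\quad \delta=\varepsilon/J,\quad z=8wBJ+\kappa,\quad \alpha=\lceil108z/\delta\rceil .$$

For an *offset* $r\in\{0,\dots,q-1\}$ and a *level* $j\in\{0,\dots,J\}$, let

$$m_j=2^rWB^{-j},\qquad \theta_j=\frac{m_j}{B\alpha^3}.$$

Then $m_0\ge W$, $m_J<1$ and $72\theta_{j+1}\le\theta_j$. We think of $m_j$ as a bound on the first-stage cost of a subproblem at level $j$, and of $\theta_j$ as the precision used there. When the level $j$ is clear, we write

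$$m=m_j,\qquad\theta=\theta_j,\qquad a=\alpha\theta,\qquad b=\alpha^2\theta,\qquad\Lambda=40m/\varepsilon .$$

Note that $m_{j+1}=\alpha b$.

**Regions.** A *region* is a connected part of the decomposition tree, identified with the subgraph $H$ formed by its leaves. Its *boundary* $\partial H$ consists of the vertices of $H$ that are incident to an edge of $G$ outside $H$. A *division* of $H$ deletes at most $4B$ edges from its tree, producing regions $H_1,H_2,\dots$, called *parts*.

Let $\hat H$ be the disjoint union of the parts, so that a vertex shared by several parts has one copy in each. The vertices of the sets $\partial H_i$, viewed in $\hat H$, are the *ports*. Two ports that are copies of the same vertex are *twins*.

Every region we use arises from $G$ by at most $J$ successive divisions. Each deleted tree edge contributes at most $w$ boundary vertices to each of its two sides. Hence a division has at most $8wBJ=z-\kappa$ ports.

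**Definition 1.** *Let $T_s(H)=(\Gamma_s\cap V(H))\cup\partial H$. A* task *of scenario $s$ in $H$ is a partition $\mathcal G$ of $T_s(H)$ in which at most $\kappa$ classes avoid $\partial H$.*

The initial task, in $H=G$, consists of the groups of the scenario. Given a division, let $\hat T$ be the disjoint union of the sets $T_s(H_i)$. We call its elements *points*. Every port is a point.

**Definition 2.** *A* split *of $\mathcal G$ is a partition of $\hat T$ such that each class lies in one part, and such that these classes connect $\mathcal G$ once twins are identified.*

Write $\mathcal G_i$ for the restriction of a split to $H_i$. A class of the split that has no port contains an entire class of $\mathcal G$ avoiding $\partial H$. So there are at most $\kappa$ such classes, and each $\mathcal G_i$ is a task. Edge sets that connect the tasks $\mathcal G_i$ together connect $\mathcal G$.

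## 3 The Algorithm and the Splitting Rules

Fix a level and a division of a region $H$.

**Sketches.** A *sketch* consists of a set $Y$ of vertices of $\hat H$ and a *shortcut* between every two vertices of $Y$ in the same part. The set $Y$ contains all ports and has size at most $z+2000(m/\theta)^2/\varepsilon$. Shortcuts have lengths in $\{0,\dots,W,\infty\}$. Let $\tilde\rho$ be the distance in $\hat H$ with the shortcuts added.

For $F\subseteq E(H)$, write $\rho=d_{\hat H/F}$. The sketch is *accurate for $F$* if

- $\tilde\rho\ge\rho$, with equality between ports, and
- $\tilde\rho(x,y)\le\rho(x,y)+\theta$ whenever $\rho(x,y)\le\Lambda$.

**Lemma 1.** *Every $F$ with $c(F)\le2m$ has an accurate sketch.*

The proof is in Appendix A.

**The rules.** Let $\mathcal G$ be a task. A *route* from $u$ to $v$ is a sequence of *legs* $(x_1,y_1),\dots,(x_l,y_l)$. Each leg is a pair of points, $x_1$ is a copy of $u$, $y_l$ is a copy of $v$, and $y_i,x_{i+1}$ are twins for $i<l$. The length of the route is $\sum_i\tilde\rho(x_i,y_i)$.

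The task is *compact* if every two vertices in a common class have a route of length at most $a$. Otherwise it is *spread*.

1. **Rule for compact tasks.** For every two vertices in a common class, choose a route with the fewest legs among those of length at most $a$. Partition $\hat T$ into the components formed by all the chosen legs.

2. **Rule for spread tasks.** Call two points *close* if their $\tilde\rho$-distance is at most $5\theta$. Consider sets $M'$ of at most $Q=\lceil5m/(\varepsilon\theta)\rceil+6z$ vertex pairs of $\hat H$ such that $M'$, the close pairs and the twin pairs together connect $\mathcal G$. By exhaustive search, find such a set minimizing $\sum_{xy\in M'}(\tilde\rho(x,y)+\theta)$. Partition $\hat T$ according to the components formed by $M'$ and the close pairs. The rule fails if no set has finite value.

Vertices at finite $\tilde\rho$-distance lie in the same part, so both rules produce splits.

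**The algorithm.** For each offset, we run the procedure in Figure 3.1 on $G$ at level $0$ with the initial tasks. We keep the cheapest result.

> 1. If some task cannot be connected in $H$, fail. If $H$ is a single edge, return an optimal solution.
> 2. For each task, compute a cheapest edge set $U_s\subseteq E(H)$ connecting it. If $j=J$, return $F=\emptyset$ and $R_s=U_s$. Otherwise *retire* each task with $c(U_s)>m_j/\varepsilon$, by setting $R_s=U_s$ and removing it.
> 3. Obtain one candidate solution by calling $\mathsf{Solve}(H,j+1,\cdot)$ on the remaining tasks.
> 4. For every division and every sketch, split the remaining tasks by the rules. Call $\mathsf{Solve}(H_i,j+1,\cdot)$ on each part, and take the union of the solutions as a candidate. Discard it if a rule or a call fails.
> 5. Return the cheapest candidate, together with the sets of the retired tasks.

**Fig. 3.1.** Algorithm $\mathsf{Solve}(H,j,\text{tasks})$

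**Theorem 3.** *Suppose $G$ has positive integer costs of total $W$ and a branch decomposition of width $w$. The algorithm above is a deterministic $(1+O(\varepsilon))$-approximation for (1.2), and runs in time $N\exp\big((2^{1/\varepsilon}\kappa w\log W)^{O(1)}\big)$.*

*Proof.* Feasibility follows from Definition 2. The approximation ratio is proved in Section 4.

A task has at most $z$ classes, so $U_s$ can be found by the usual dynamic program. At each tree edge it stores the partition of the at most $w$ shared vertices into components and, for each class, the components that the class meets. This gives $2^{O(wz)}$ states.

The quantities $B,J,z,Q$ and $|Y|$ are all at most $(2^{1/\varepsilon}\kappa w\log W)^{O(1)}$, and $\hat H$ has at most $2W$ vertices. So the number of divisions and sketches, and the work per task, are exponential in a quantity of this form. The recursion has depth $J$, and each call has at most $N$ tasks. $\square$

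## 4 Proving near-optimality

Fix an optimal solution $(F^*,R_1^*,\dots,R_N^*)$. We follow one branch of the recursion and bound its cost with a potential. The potential sets aside, at the start, the cost of later separating each scenario's short edges from its long connections.

**Heights.** For scenario $s$, the *height* of a vertex is $D(v)=d_{G/F^*}(v,\Gamma_s)$. Heights stay fixed throughout the analysis. To an edge $e=uv$ we assign the interval

$$I(e)=\Big[\min\{D(u),D(v)\},\ \tfrac12\big(D(u)+D(v)+c_e\big)\Big).$$

Since $|D(u)-D(v)|\le c_e$, this interval has length at most $c_e$.

We say that $e$ *crosses* $t$ if $t\in I(e)$, and that $e$ is *below* $t$ if $D(u)+D(v)+c_e\le2t$. Both ends of an edge below $t$ have height at most $t$. Conversely, an edge with an end of height at most $t$ is below $t$ or crosses $t$.

Let $\beta_j(e)$ be the length of $I(e)\cap[\theta_j,2\theta_j)$, and put

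$$\lambda_j(e)=c_e+36\sum_{i\ge j}\beta_i(e).$$

These quantities depend on $s$, which we suppress. The intervals $[\theta_j,2\theta_j)$ are pairwise disjoint over all levels and all $q$ offsets. Hence $\lambda_j(e)\le37c_e$, and by averaging some offset satisfies

$$\sum_sp_s\lambda_0(R_s^*)\le(1+\varepsilon)\sum_sp_s\,c(R_s^*). \tag{4.1}$$

We fix this offset.

**The potential.** Given $F\subseteq E(H)$, a *plan* for a task $\mathcal G$ is a pair $(A,M)$ such that $F\cup A\cup M$ connects $\mathcal G$. Here $A\subseteq E(H)$, and $M$ is a set of vertex pairs, called *jumps*. The *price* of the plan at level $j$ is

$$\lambda_j(A)+d_{H/F}(M)+72\theta_j|M|,$$

where $d_{H/F}(M)$ is the sum of the distances of the pairs in $M$. Let $\Phi_j(\mathcal G,F)$ be the least price of a plan.

The potential does not increase when $j$ or $F$ grows. It lies between the cheapest cost of augmenting $F$ to connect $\mathcal G$ in $H$ and $37$ times that cost. The following theorem says that splitting barely increases it.

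**Theorem 4.** *Consider a division of a region $H$ at level $j<J$, and a set $F$ with $F^*\cap E(H)\subseteq F\subseteq E(H)$. Suppose that*

*(a) every edge of $F\setminus F^*$ is joined to a port by edges of $F$ in $\hat H$;*

*(b) any two ports are at $\rho$-distance either $0$ or more than $b$;*

*(c) the sketch is accurate for $F$.*

*Then the rules split every task $\mathcal G$ with $\Phi_j(\mathcal G,F)\le37m/\varepsilon$, and*

$$\sum_i\Phi_{j+1}\big(\mathcal G_i,F\cap E(H_i)\big)\le(1+\delta)\,\Phi_j(\mathcal G,F).$$

For the proof, fix a cheapest plan $(A,M)$ and let $\Phi$ be its price. It suffices to find edges and jumps in $\hat H$ that, together with $F$, connect the split and have price at most $(1+\delta)\Phi$ at level $j+1$. We first transfer the plan to $\hat H$.

**Lemma 2.** *There is a set $\hat M$ of jumps in $\hat H$, with $\rho(\hat M)\le d_{H/F}(M)$ and $|\hat M|\le2|M|+z$, such that $S=F\cup A\cup\hat M$ connects $\mathcal G$ once twins are identified. If $\Phi\le b$, we can take $|\hat M|\le2|M|$. At most $\kappa$ components of $S$ in $\hat H$ contain a point but no port, so at most $z$ contain a point.*

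*Proof.* Replace each jump by a shortest path in $H/F$, and cut the path wherever it changes part. Make each segment a jump. All segments except the first and last of each path join two ports. Of these middle segments keep only a spanning forest, which has fewer than $z$ jumps.

If $\Phi\le b$, then by (b) every middle segment has $\rho$-length zero. Costs are positive, so its ends are already connected by $F$, and it can be dropped.

A component of $S$ without a port is unaffected by identifying twins. If it contains a point, it therefore contains an entire class of $\mathcal G$ avoiding $\partial H$. There are at most $\kappa$ such classes. $\square$

### 4.1 Compact tasks

**The case $\Phi\le b/3$.** We claim that $S$ already connects the two ends of every chosen leg. Since $|\hat M|\le2|M|$ and $2\theta_{j+1}\le\theta_j$, the pair $(A,\hat M)$ then has price at most $\Phi$ at level $j+1$.

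Any two vertices connected by $S$ are at $\rho$-distance at most $\Phi$. Consider the route $(x_1,y_1),\dots,(x_l,y_l)$ chosen for $u$ and $v$. Because $S$ connects $u$ and $v$ once twins are identified, either $S$ connects each of $x_1$ and $y_l$ to a port, or it connects them to each other.

In the first situation, both ends of any leg are connected by $S$ to ports. These two ports are at $\rho$-distance at most $\Phi+a+\Phi\le b$. By (b) they are connected by $F$, and so $S$ connects the ends of the leg.

In the second situation we are done if $l=1$. Suppose $l\ge2$. The ports $y_1$ and $x_l$ satisfy

$$\rho(y_1,x_l)\le\rho(y_1,x_1)+\rho(x_1,y_l)+\rho(y_l,x_l)\le a+\Phi\le b.$$

By (b) and (c), $\tilde\rho(y_1,x_l)=0$. Then $\tilde\rho(x_1,y_l)\le a$, so a route with one leg exists. This contradicts the choice of the route and proves the claim.

**The case $\Phi>b/3$.** Go through the chosen legs, and add a leg to $S$ as a jump whenever it joins two components. By Lemma 2 we add at most $z$ jumps, each of $\rho$-length at most $a$. There are now at most $2|M|+2z$ jumps, so the price at level $j+1$ is at most

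$$\Phi+za+2z\theta\le\Phi+3za\le\Phi+\delta b/3\le(1+\delta)\Phi .$$

### 4.2 Spread tasks

A spread task can afford an additive error. Some two vertices $u,v$ of a common class have no route of length at most $a$. If $d_{H/F}(u,v)\le a-2\theta$, cutting a shortest path at the ports would give such a route, because only its first and last legs can be overestimated by the sketch. Therefore

$$\Phi>a-2\theta\ge a/2. \tag{4.2}$$

By averaging, choose $t\in[\theta,2\theta)$ so that the number $X$ of edges of $A$ crossing $t$ satisfies

$$\theta X\le\beta_j(A). \tag{4.3}$$

Consider the subgraph of $\hat H$ formed by $F$ and the edges of $A$ below $t$. Call one of its components a *cluster* if it contains a point. Let $k$ be the number of clusters, and let $A'$ be the set of edges of $A$ below $t$ that lie in clusters. The new plan will keep $A'$ and replace the rest of $A$.

For a vertex $x$ of a cluster, let $\tau(x)$ be a $\rho$-nearest point, with $\tau(x)=x$ if $x$ is itself a point.

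**Lemma 3.** *Every vertex $x$ of a cluster has $\rho(x,\tau(x))\le t$. The points $\tau(x)$, for $x$ in one cluster, are connected to each other by close pairs.*

*Proof.* Let $h(x)=\rho(x,\hat T)$. A shortest path from $x$ to $\Gamma_s$ in $G/F^*$ meets a point before it leaves the part containing $x$. Since $F\supseteq F^*\cap E(H)$, this gives $h(x)\le D(x)$.

The function $h$ is constant along edges of $F$. Every vertex of a cluster is joined by $F$ to a point or to an end of an edge below $t$. Hence $h\le t$ on clusters.

Let $xy$ be an edge of a cluster. If it is in $F$, then $\rho(\tau(x),\tau(y))\le h(x)+h(y)\le2t$. Otherwise it is below $t$, and $\rho(\tau(x),\tau(y))\le D(x)+c_{xy}+D(y)\le2t$. In both cases accuracy gives $\tilde\rho(\tau(x),\tau(y))\le2t+\theta\le5\theta$. $\square$

**Lemma 4.** $k\le2X+4|M|+3z$.

*Proof.* At most $z-\kappa$ clusters contain a port. Consider a cluster without one. It contains a terminal, which has height zero. By (a), its edges from $F$ all belong to $F^*$, so height is constant along them. Hence all its vertices have height at most $t$, and every edge of $A$ that meets it is below $t$ or crosses $t$.

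If such a cluster meets neither a crossing edge of $A$ nor a jump of $\hat M$, it is an entire component of $S$. By Lemma 2 there are at most $\kappa$ of these. Therefore $k\le z+2X+2|\hat M|\le2X+4|M|+3z$. $\square$

**Lemma 5.** *The rule for spread tasks succeeds, and its set $M'$ satisfies*

$$\sum_{xy\in M'}(\tilde\rho(x,y)+\theta)\le c(A\setminus A')+d_{H/F}(M)+12k\theta .$$

*Proof.* We exhibit a set that the rule could have chosen. Contract every cluster in $S$. In each resulting component that contains clusters, take a minimal tree spanning them. All its leaves are clusters. Cutting these trees at the clusters and at the vertices of degree at least three gives at most $2k$ edge-disjoint paths. They use only $F$, $A\setminus A'$ and $\hat M$.

View each path in $\hat H$ and take its two ends, replacing an end $x$ that lies in a cluster by $\tau(x)$. Let $M^\circ$ be the resulting set of pairs. By Lemma 3,

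$$\rho(M^\circ)\le c(A\setminus A')+d_{H/F}(M)+2k\cdot2t.$$

Lemma 3 also shows that $M^\circ$ and the close pairs connect any two points that $S$ connects. Together with the twin pairs, they therefore connect $\mathcal G$.

By (4.3) we have $\Phi\ge36\theta X+72\theta|M|$. So Lemma 4 gives

$$|M^\circ|\le2k\le4X+8|M|+6z\le\frac{\Phi}{9\theta}+6z\le Q,$$

and $M^\circ$ is a valid choice for the rule. Each of its pairs has $\rho$-distance at most $\Phi+2t\le\Lambda$, so the sketch overestimates that distance by at most $\theta$. The value of $M^\circ$ is thus at most $\rho(M^\circ)+4k\theta$. The bound follows since $t\le2\theta$. $\square$

We now build the new plan. Every point lies in one of the $k$ clusters. So there is a set $M''$ of at most $k$ close pairs such that $F\cup A'\cup M''$ connects the ends of every close pair. Then $F\cup A'\cup M'\cup M''$ connects the split produced by the rule.

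Using $\rho\le\tilde\rho$ and $72\theta_{j+1}\le\theta$, the price of $(A',M'\cup M'')$ at level $j+1$ is at most

$$\begin{aligned}
\lambda_{j+1}(A')+\sum_{xy\in M'}(\tilde\rho(x,y)+\theta)+6k\theta
&\le\lambda_{j+1}(A)+d_{H/F}(M)+18k\theta\\
&\le\lambda_{j+1}(A)+36\theta X+d_{H/F}(M)+72\theta|M|+54z\theta\\
&\le\Phi+54z\theta .
\end{aligned}$$

The three steps use Lemma 5, Lemma 4 and (4.3), respectively. Finally, $54z\theta\le\delta a/2\le\delta\Phi$ by (4.2). This proves Theorem 4. $\square$

### 4.3 The bookkeeping

Call $F\subseteq E(H)$ *admissible at level $j$* if

- $F$ contains $F^*\cap E(H)$,
- every edge of $F\setminus F^*$ is joined to $\partial H$ by edges of $F$, and
- $c(F)\le m_j$, or $H$ is a single edge.

**Lemma 6.** *If $F$ is admissible at level $j$, then $\mathsf{Solve}(H,j,(\mathcal G^s)_s)$ returns a solution of cost at most*

$$(1+\delta)^{J-j}\Big(c(F)+(1+2\varepsilon)\sum_sp_s\Phi_j(\mathcal G^s,F)\Big),$$

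*provided this quantity is finite.*

*Proof.* We use downward induction on $j$. A single edge is solved optimally. Otherwise, if $j=J$, then $c(F)<1$ forces $F=\emptyset$, and $c(U_s)\le\Phi_J(\mathcal G^s,F)$. So assume that $j<J$ and that $H$ has several edges.

A retired task has

$$c(U_s)\le\Phi_j(\mathcal G^s,F)+m_j\le\Phi_j(\mathcal G^s,F)+\varepsilon c(U_s).$$

Hence $c(U_s)\le(1+2\varepsilon)\Phi_j(\mathcal G^s,F)$, which is within its share of the bound. Every remaining task has $\Phi_j(\mathcal G^s,F)\le37c(U_s)\le37m_j/\varepsilon$.

If $c(F)\le m_{j+1}$, then $F$ is admissible at level $j+1$, and the candidate of Step 3 meets the bound. Suppose instead that $c(F)>m_{j+1}$.

*The division.* Give each leaf in $F$ its cost as a weight. Repeatedly cut off a lowest subtree whose remaining weight exceeds $m_j/(4B)$. This makes at most $4B$ cuts. Since the tree is binary, each part is a single edge or contains at most $m_j/(2B)=m_{j+1}/2$ of the cost of $F$.

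*The extra edges.* As long as two ports are at positive distance at most $b$ in $\hat H/F$, add a shortest path between them to $F$. Each addition joins two components containing ports, so there are at most $z$ additions. They cost at most

$$zb=z\,m_{j+1}/\alpha\le\delta\,m_{j+1}/2.$$

The resulting set $F^+$ therefore has $c(F^+)\le(1+\delta)c(F)\le2m_j$, and it satisfies (b).

It also satisfies (a). The new edges lie on paths between ports. An old edge of $F\setminus F^*$ has an $F$-path to $\partial H$, and this path meets a port before leaving its part. Consequently each set $F^+\cap E(H_i)$ is admissible at level $j+1$.

*The candidate.* By Lemma 1, $F^+$ has an accurate sketch. Step 4 tries this division and this sketch. Apply the induction hypothesis to each part, and then Theorem 4 to each remaining task with the set $F^+$. The first-stage term and the potentials each grow by a factor of at most $1+\delta$, which gives the bound. $\square$

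The set $F^*$ is admissible for $G$ at level $0$, and $(R_s^*,\emptyset)$ is a plan for the initial task of scenario $s$. By Lemma 6 and (4.1), the algorithm's cost is at most $(1+\delta)^J(1+2\varepsilon)(1+\varepsilon)=1+O(\varepsilon)$ times the optimum. This completes the proof of Theorem 3. Theorems 1 and 2 are derived from it in Appendix A.

## A Additional Proofs

*Proof (Lemma 1).* Start with $Y$ equal to the set of ports, and always give a shortcut its true length under $\rho$. Then $\tilde\rho\ge\rho$, with equality on $Y$. Call a vertex *covered* if it is within distance $\theta/8$ of $Y$ in $\hat H$, with the original costs. Call an edge covered if both its ends are.

Suppose that $\rho(u,v)\le\Lambda$ and $\tilde\rho(u,v)>\rho(u,v)+\theta$. Let $P$ be a $\rho$-shortest path from $u$ to $v$. If $P$ has covered vertices, let $x$ and $y$ be the first and last of them. Using the shortcut between their nearest vertices in $Y$ gives $\tilde\rho(x,y)\le\rho(x,y)+\theta/2$.

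All edges of $P$ outside the subpath from $x$ to $y$ are uncovered. Walking along them overestimates $\rho$ only by the cost of those in $F$. So, whether or not $P$ has covered vertices, its uncovered edges from $F$ cost more than $\theta/2$ in total.

We have $c(P)\le\Lambda+2m$. Adding at most $1+8(\Lambda+2m)/\theta$ vertices of $P$ to $Y$ therefore covers all of $P$. Each such round covers more than $\theta/2$ of new cost from $F$, so there are at most $4m/\theta$ rounds. In total we add at most $2000(m/\theta)^2/\varepsilon$ vertices. $\square$

The next proof uses the following embedding theorem.

**Theorem 5 ([10], Theorem 1.1).** *Fix $K$, and let $G$ be a connected $K$-minor-free graph in which the ratio of the largest to the smallest distance is $\Delta$. A randomized polynomial-time algorithm constructs a graph $G'$ on the same vertex set, of treewidth polynomial in $\log n$, $\log\Delta$ and $1/\varepsilon$. For all $u,v$ it satisfies $d_{G'}(u,v)\ge d_G(u,v)$ and $\mathbf E[d_{G'}(u,v)]\le(1+\varepsilon)d_G(u,v)$.*

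The statement in [10] allows $G'$ to have additional vertices, but the construction only places edges between vertices of $G$. For planar graphs, Le [11] reduces the treewidth to $O(\log n/\varepsilon)$, also on the same vertex set.

*Proof (Theorem 2).* We may assume that $F^*$ is a forest. If $c(F^*)=0$, it suffices to solve each scenario *separately*, that is, to find a nearly cheapest edge set connecting its groups. We explain how to do so at the end of the proof.

Otherwise, guess the cost $\ell$ of the most expensive edge of $F^*$, so that $\ell\le c(F^*)\le n\ell$. We try every guess, as well as the case $c(F^*)=0$, and keep the best result.

Buy a spanning forest of the edges of cost at most $\varepsilon\ell/n$, and contract it, merging groups that come to overlap. This costs at most $\varepsilon c(F^*)$.

Call a scenario *large* if one of its groups now has diameter more than $n\ell/\varepsilon$. If $U$ is a cheapest edge set connecting its groups, then

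$$c(U)\le c(R_s^*)+n\ell\le c(R_s^*)+\varepsilon c(U).$$

So we can solve the large scenarios separately in the second stage, losing a factor $1+O(\varepsilon)$ on their cost.

Every other scenario can be connected by a forest of cost at most $n^2\ell/\varepsilon$, so we may delete all edges costing more than that. Each remaining group lies in one component, and we treat the components independently. They are $K$-minor-free and have $\Delta\le n^4/\varepsilon^2$.

Apply Theorem 5 to each component. Lower the cost of each edge of $G'$ to the true distance between its ends, and round it up to a multiple of $\varepsilon^2\ell/n$. Rounding loses a factor of at most $1+\varepsilon$. After scaling, the costs are positive integers of total $(n/\varepsilon)^{O(1)}$.

Replacing each edge of a solution by a shortest path in $G'$ increases its expected cost by a factor of at most $(1+\varepsilon)^2$. Replacing each edge of $G'$ by a shortest path in the component does not increase cost. Thus Theorem 3 on $G'$ gives expected ratio $1+O(\varepsilon)$ within the claimed time.

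To solve a scenario separately, run the same procedure with that scenario alone, at weight $1$, and return $F\cup R$. This instance has an optimal solution that buys everything in the first stage. If that solution has cost zero, it is found directly. Otherwise the scenario is not large for the correct guess of $\ell$, so we can skip all guesses for which it is large. Rescaling $\varepsilon$ finishes the proof. $\square$

*Proof (Theorem 1).* Let $\operatorname{aug}(F,g)$ be the cheapest cost of augmenting $F$ to connect a group $g$. Let $f(F)=c(F)+\sigma\mathbf E[\operatorname{aug}(F,\Gamma)]$, and let $F^*$ minimize $f$.

Draw $N=\lceil\sigma^2(|E|+5)/\varepsilon^2\rceil$ samples and give each weight $\sigma/N$. Let $\hat f$ be the corresponding empirical version of $f$. Apply Theorem 2 to these scenarios, and buy its first-stage set $F$.

For any edge set $F'$, the saving $\operatorname{aug}(\emptyset,g)-\operatorname{aug}(F',g)$ lies in $[0,c(F')]$. By Hoeffding's inequality and a union bound over all $2^{|E|}$ sets, with probability at least $0.99$ the empirical mean of the saving is within $\varepsilon c(F')/\sigma$ of its expectation for every $F'$. In that event,

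$$f(F)-f(F^*)\le\hat f(F)-\hat f(F^*)+\varepsilon c(F)+\varepsilon c(F^*).$$

The nonnegative random variable $\hat f(F)-\min\hat f$ has expectation at most $\varepsilon\,\mathbf E[\hat f(F^*)]=\varepsilon f(F^*)$. By Markov's inequality, it is at most $10\varepsilon f(F^*)$ with probability at least $0.9$. Hence, with probability more than $4/5$,

$$(1-\varepsilon)f(F)\le(1+11\varepsilon)f(F^*).$$

When $\Gamma$ is revealed, we solve it separately in $G/F$, which is again $K$-minor-free. The expected cost of the edges bought is at most $(1+\varepsilon)\operatorname{aug}(F,\Gamma)$. Rescaling $\varepsilon$ proves the theorem. $\square$
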